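# The Price of Staying in a Convex Model: A Golden Ratio Threshold for the δ-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A computational model seldom contains the distribution which generates the data. The error of a learning rule should then be compared with that of the best member of the model. We study the factor between these two errors, for large samples and uniformly over the true distribution. The error is the $\delta$-divergence, $0<\delta<1$. The factor is taken in the worst case over models of positive measures which are totally bounded in Hellinger distance and convex in the coordinates $q^\beta$, $0<\beta\le1$.

Rules which may leave the model have optimal factor $1/\delta$. We show that rules confined to the model have the same optimal factor if and only if $\delta\le\beta(2-\beta)$. For $\beta\ge1-\delta$ we find the exact factor on both sides of this curve. The upper bounds hold up to an arbitrary $\epsilon$, with high probability and a remainder governed by metric entropy.

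The projection theory of Zhu and Rohwer concerns $\beta=1-\delta$. There, staying in the model costs nothing exactly when $\delta\le(\sqrt5-1)/2$, and the optimal factor tends to 2 as $\delta\to1$.

# 1 Introduction

A learning rule receives a sample $z^n$ from an unknown distribution $p$ and returns a member $q$ of a computational model $\mathcal Q$. Zhu and Rohwer [ZR95] measure the result by the divergence $D_\delta(p,q)$, extended to positive measures, and find the best rule for any given prior. The posterior is averaged in the coordinates $p^\delta$, and this "ideal estimate" is projected onto the model. The models suited to the projection are those which are convex in the dual coordinates $q^{1-\delta}$.

How good is the best rule? The obvious yardstick is

$$D_\delta(p,\mathcal Q):=\inf_{q\in\mathcal Q}D_\delta(p,q). \tag{1.1}$$

For $\delta=1$ the difference between the errors of two candidates is affine in $p$, and can be estimated by a sample average if their log-likelihood ratio is bounded. For $0<\delta<1$ it depends on details of $p$ which no sample of a prescribed size can resolve. If the guarantee is to hold in every environment, one can only ask for

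$$\langle D_\delta(p,\tau(z^n))\rangle\le C\,D_\delta(p,\mathcal Q)+o(1), \tag{1.2}$$

and look for the smallest $C$.

Such constants are well understood for total variation and finite models. The factor is 3 if the answer must lie in the model and 2 otherwise [CDSS14, BKM19]; see [KST26] for recent algorithms. For the squared Hellinger distance, which is the case $\delta=1/2$, inequalities of the form (1.2) come from robust tests and $\rho$-estimators [Bir06, BB18, Sur21]. The reference [BB18] also treats convex sets of densities, without seeking the best factor. To choose reliably between two distributions, the factor $3+2\sqrt2$ is sufficient [Bar11] and $2+\sqrt2$ is necessary [MBS25]. We know of no earlier determination of the factor for the convex models of information geometry.

Convexity ought to help. In a Hilbert space, projecting a point onto a closed convex set does not increase its distance from any member of the set. One might therefore expect that a convex model can be entered at no cost, particularly in the coordinates where the generalised Pythagorean theorem holds [Ama85].

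It will be shown that this expectation has a sharp limit. Among totally bounded models convex in $q^\beta$, the worst-case factor for rules within the model equals the factor $1/\delta$ for unrestricted rules precisely when

$$\delta\le\beta(2-\beta). \tag{1.3}$$

Mixture models ($\beta=1$) and $\delta$-convex models always satisfy this condition. The $(1-\delta)$-convex models satisfy it only for $\delta\le(\sqrt5-1)/2$.

The lower bounds are obtained from explicit priors, so they apply to the optimal rule of [ZR95] even when it is given the correct prior. The upper bounds need no prior. In the region (1.3) they can be attained by projecting with a hybrid divergence, which uses $D_1$ where the model has too little mass and $D_\delta$ where it has too much.

# 2 Information Geometry — Divergences and Convex Models

Our notation follows [ZR95]. The sample space $Z$ has a $\sigma$-finite base measure, and measures are identified with their densities. The probability measures form $\mathcal P$ and the finite nonnegative measures form $\widetilde{\mathcal P}$. Data are independent. Throughout, $0<\delta<1$ and $0<\beta\le1$.

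For numbers $x,y\ge0$ put

$$d(x,y):=\delta x+(1-\delta)y-x^\delta y^{1-\delta}\ge0. \tag{2.1}$$

For measures, $d(p,q)$ denotes the integral of this expression, so that $d=\delta(1-\delta)D_\delta$. The scale has no effect on factors, and we use $d$ in the proofs. The Hellinger distance is given by $H^2(p,q):=\int(\sqrt p-\sqrt q)^2$.

A model is a nonempty set $\mathcal Q\subseteq\widetilde{\mathcal P}$. It is *$\beta$-convex* if it contains the $\beta$-mixtures

$$\big((1-\theta)q_0^\beta+\theta q_1^\beta\big)^{1/\beta},\qquad q_0,q_1\in\mathcal Q,\quad 0\le\theta\le1. \tag{2.2}$$

Let $N(\eta)$ be the least number of $H$-balls of radius $\eta$, centred in $\mathcal Q$, which cover $\mathcal Q$. The model is *totally bounded* if $N(\eta)$ is finite for every $\eta>0$.

We use one result from [ZR95, Theorem 6.2 and its proof]. Let $p\in\mathcal P$ be random, and define the ideal estimate by $\widehat p^{\,\delta}:=\langle p^\delta\rangle$. Then for every $q\in\widetilde{\mathcal P}$,

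$$\langle d(p,q)\rangle=\delta\Big(1-\int\widehat p\Big)+d(\widehat p,q). \tag{2.3}$$

# 3 The Optimal Factor

**Definition 3.1 (Optimal factor)** A number $C$ is *attainable* for $\mathcal Q$ if there are rules $\tau_n:Z^n\to\mathcal Q$, possibly randomised, such that

$$\limsup_{n\to\infty}\ \sup_{p\in\mathcal P}\Big\{\langle D_\delta(p,\tau_n(z^n))\rangle-C\,D_\delta(p,\mathcal Q)\Big\}\le0, \tag{3.1}$$

where the sample is drawn from $p$. The *optimal factor* $\Gamma(\delta,\beta)$ is the infimum of the numbers which are attainable for every totally bounded $\beta$-convex model, on every sample space.

Both the lower and the upper bounds will lead to one scalar condition on $C>1$:

$$Cw^{1-\delta}-1\le(C-1)^\delta\,w^\beta\,\big(Cw^{1-\beta}-1\big)^{1-\delta}\qquad\text{for all }w\ge1. \tag{3.2}$$

**Lemma 3.1**

1. *If $1<C<1/\delta$, the inequality in (3.2) fails for all $w>1$ close enough to 1.*
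2. *If $\delta\le\beta(2-\beta)$, then $C=1/\delta$ satisfies (3.2). Otherwise, with $C=1/\delta$, the inequality fails for all $w>1$ close enough to 1.*
3. *If $\beta\le\delta$, then $C=1+(1-\delta)/\beta$ satisfies (3.2).*

***Proof:***

1. The two sides agree at $w=1$. There the logarithmic derivative of the left side exceeds that of the right by $\beta(1-\delta C)/(C-1)>0$.

2. Put $w=e^y$ and $\Lambda(y):=\log\frac{e^y-\delta}{1-\delta}$. For $C=1/\delta$ the condition reads
$$f(y):=\beta y+(1-\delta)\Lambda((1-\beta)y)-\Lambda((1-\delta)y)\ge0.$$
The function
$$\psi(y):=(1-\delta)\Lambda'(y)=(1-\delta)\sum_{j\ge0}\delta^je^{-jy}$$
is convex and decreasing, with $\psi(0)=1$ and $\psi'(0)<0$. We have $f(0)=0$, and by convexity
$$\begin{aligned}f'(y)&=\beta\psi(0)+(1-\beta)\psi((1-\beta)y)-\psi((1-\delta)y)\\&\ge\psi((1-\beta)^2y)-\psi((1-\delta)y).\end{aligned}$$
This is nonnegative when $(1-\beta)^2\le1-\delta$, which is (1.3). In the opposite case $f'(0)=0$ and $f''(0)=\psi'(0)\big((1-\beta)^2-(1-\delta)\big)<0$.

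3. Division by $w^{1-\delta}$ turns the inequality into
$$C-w^{\delta-1}\le(C-1)^\delta w^{\beta\delta}\big(C-w^{\beta-1}\big)^{1-\delta}. \tag{3.3}$$
Since $w^{\beta-1}\le w^{\delta-1}$, it is enough that $C-w^{\delta-1}\le(C-1)w^\beta$. This follows from
$$1-w^{\delta-1}\le(1-\delta)\log w\le(C-1)(w^\beta-1).\qquad\square$$

As $\beta\ge\delta$ implies (1.3), some $C$ always satisfies (3.2). All such $C$ are at least $1/\delta$, and they form a closed set. Denote the least of them by $C_*(\delta,\beta)$.

**Theorem 3.2 (Threshold Theorem)**

1. *Always $1/\delta\le\Gamma(\delta,\beta)\le C_*(\delta,\beta)$.*
2. *$\Gamma(\delta,\beta)=1/\delta$ if and only if $\delta\le\beta(2-\beta)$.*
3. *If $\beta\ge1-\delta$, then $\Gamma(\delta,\beta)=C_*(\delta,\beta)$.*
4. *If the rules in Definition 3.1 may take any value in $\widetilde{\mathcal P}$, the infimum is $1/\delta$ for every $\beta$.*

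***Proof:*** The lower bounds are Theorem 4.2. For the upper bound, integrate the tail estimate of Theorem 6.2, and let $\eta\to0$ so slowly that $\log N(\eta)/n\to0$. Together with Lemma 3.1 this gives parts 1–3.

For the upper bound in part 4, replace $\mathcal Q$ by its ordinary convex hull and use $\Gamma(\delta,1)=1/\delta$. The hull is totally bounded because, by joint convexity of $H^2$, it lies within $\eta$ of the compact hull of an $\eta$-net. □

**Corollary 3.3 (Golden ratio)** *For $(1-\delta)$-convex models, the optimal factor is the least $C>1$ such that*

$$t^\delta(C-t)\le(C-1)^\delta\big(C-t^{\delta/(1-\delta)}\big)^{1-\delta}\qquad\text{for all }0<t\le1. \tag{3.4}$$

*It equals $1/\delta$ if and only if $\delta\le(\sqrt5-1)/2$. It is at most 2 for $\delta\ge1/2$, and it tends to 2 as $\delta\to1$.*

***Proof:*** Put $\beta=1-\delta$ and $t=w^{-\beta}$ in (3.3). Condition (1.3) becomes $\delta\le1-\delta^2$. The bound 2 is Lemma 3.1(3). Any limit point $C$ of the factor as $\delta\to1$ satisfies $t(C-t)\le C-1$, that is $C\ge1+t$, for every $t<1$. □

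Thus near $\delta=1$ an unrestricted rule almost matches the best member of the model, while a rule within the model may have almost twice its error.

**Example 3.1** For the squared Hellinger distance, the optimal factor is 2 when $\beta\ge1-1/\sqrt2$. It is strictly larger for every smaller $\beta>0$.

# 4 Lower Bounds from Rough Priors

The priors below hide part of the mass in spikes too fine for the sample to detect. This device is familiar from [CDSS14, BKM19, MBS25]. What matters here is how it interacts with the $\beta$-convex hull.

Let $t=a/k\in(0,1)$ be rational and let $b>0$. Take for $Z$ a circle of length 1, divided into $k$ equal arcs. Let $S_j$ be the union of $a$ consecutive arcs starting from the $j$th, so that each point lies in a fraction $t$ of the sets $S_j$. Let $\mathcal Q_{t,b}$ be the $\beta$-convex hull of the $k$ measures $b\mathbf 1_{S_j}$. This model is compact. Put

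$$R:=\delta+\min_{q\in\mathcal Q_{t,b}}\int\big((1-\delta)q-tq^{1-\delta}\big),\qquad B:=\delta+t\big((1-\delta)b-b^{1-\delta}\big). \tag{4.1}$$

Note that $B=\delta(1-t)+t\,d(1,b)>0$.

**Lemma 4.1** *For every $n$ and $\epsilon>0$ there is a finitely supported prior with the following properties.*

1. *Every $p$ in its support has $d(p,\mathcal Q_{t,b})\le B$.*
2. *Every rule with values in $\mathcal Q_{t,b}$ has $\langle d(p,\tau(z^n))\rangle\ge R-\epsilon$.*
3. *Every rule with values in $\widetilde{\mathcal P}$ has $\langle d(p,\tau(z^n))\rangle\ge\delta(1-t^{1/\delta})-\epsilon$.*

***Proof:*** Refine the arcs into $M$ equal cells in all, and divide each cell into $M$ equal subcells. Choose an index $J$ and one subcell of each cell, all uniformly and independently. Let $p=1$ on $S_J$. In each cell outside $S_J$, let $p=M$ on the chosen subcell and $p=0$ elsewhere. Every cell has probability $1/M$, and $d(p,b\mathbf 1_{S_J})=B$. This proves part 1.

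With probability at least $1-n^2/M$, the sample points fall in distinct cells. After averaging over the subcells, the density of such a sample is 1 whatever the value of $J$. Given such a sample, therefore, $J$ and the subcells of the unoccupied cells are still uniform and independent.

A member $q$ of the model is constant on cells and bounded by $b$. Hence

$$d(p,q)=\delta+(1-\delta)\int q-\int_{S_J}q^{1-\delta}-M^{\delta-1}\int_{Z\setminus S_J}q^{1-\delta},$$

and the posterior average of this is at least $R-M^{\delta-1}b^{1-\delta}$.

For part 3, consider the ideal estimate of the posterior. On unoccupied cells, $\widehat p^{\,\delta}=t+(1-t)M^{\delta-1}$. On the occupied cells its total mass is at most $n/M$, since $\widehat p$ never exceeds the posterior mean. By (2.3), the posterior error of any estimate is at least

$$\delta\big(1-(t+M^{\delta-1})^{1/\delta}-n/M\big).$$

The remaining samples contribute a nonnegative error. Now take $M$ large. □

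It follows that no number below $R/B$ is attainable for $\mathcal Q_{t,b}$.

**Theorem 4.2 (Lower bounds)** *The optimal factor is at least $1/\delta$, even for rules with values in $\widetilde{\mathcal P}$. For rules within the model it exceeds $1/\delta$ if $\delta>\beta(2-\beta)$, and it is at least $C_*(\delta,\beta)$ if $\beta\ge1-\delta$.*

***Proof:*** With $b=1$, parts 1 and 3 of Lemma 4.1 give the ratio $(1-t^{1/\delta})/(1-t)$. This tends to $1/\delta$ as $t\to1$, which proves the first statement.

Suppose now that the inequality in (3.2) fails for some $C>1$ and $w>1$. By continuity we may take $t:=w^{-\beta}$ rational. Choose

$$x:=\frac{Cw^{1-\beta}-1}{C-1},\qquad b:=\frac wx. \tag{4.2}$$

Every $q\in\mathcal Q_{t,b}$ has $\int q^\beta=tb^\beta=x^{-\beta}$. The mixture with equal weights is the constant $1/x$. The integrand in (4.1) is $\chi(q^\beta)$, where

$$\chi(v):=(1-\delta)v^{1/\beta}-t\,v^{(1-\delta)/\beta}.$$

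Assume for the moment that on $[0,\infty)$ the function $\chi$ lies above its tangent at $x^{-\beta}$. Integrating this inequality shows that the constant $1/x$ attains the minimum in (4.1). Hence $R=\delta+(1-\delta)/x-tx^{\delta-1}$, and

$$\begin{aligned}xw^\beta(R-CB)&=x^\delta(Cw^{1-\delta}-1)-\delta(C-1)xw^\beta-(1-\delta)(Cw-w^\beta)\\&=x^\delta\Big(Cw^{1-\delta}-1-(C-1)^\delta w^\beta(Cw^{1-\beta}-1)^{1-\delta}\Big)>0.\end{aligned}$$

The second line uses $(C-1)xw^\beta=Cw-w^\beta$. Therefore $\Gamma\ge R/B>C$.

If $\beta\ge1-\delta$, then $\chi$ is convex and the assumption always holds. Every $C\in(1,C_*)$ can be used, so $\Gamma\ge C_*$. By Lemma 3.1 this exceeds $1/\delta$ when $\delta>\beta(2-\beta)$.

If $\beta<1-\delta$, then $\chi$ is first concave and then convex. The assumption holds provided that $x^{-\beta}$ lies in the convex part and the tangent there is at most $\chi(0)=0$ at the origin. These two requirements are, respectively,

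$$tx^\delta(1-\delta-\beta)\le1-\beta,\qquad tx^\delta(1-\delta-\beta)\le(1-\delta)(1-\beta).$$

Both hold for $w$ near 1, because $tx^\delta\to1$ and $1-\delta-\beta<(1-\delta)(1-\beta)$. When $\delta>\beta(2-\beta)$, Lemma 3.1(2) supplies such a $w$ with $C=1/\delta$. □

**Example 4.1** Take $\delta=3/4$, $\beta=1/4$, four arcs, $t=3/4$ and $b=(8/9)^4$. The best answer within the model is the constant $(2/3)^4$. Then $R=\frac14+\frac4{81}$ and $B=\frac1{12}+\frac{256}{2187}$, so $R/B>1.49$. The unrestricted factor is $4/3$.

# 5 A Projection Theorem for Unresolved Distributions

Suppose the model is uniform within each cell of a finite partition, while only the cell masses $r$ of the true distribution are known. By Hölder's inequality, the error of $q$ on one cell has the form

$$L_u(r,q):=\delta r+(1-\delta)q-u\,r^\delta q^{1-\delta},\qquad0\le u\le1. \tag{5.1}$$

The unknown number $u$ is 1 if the true distribution is uniform on the cell, and near 0 if it consists of spikes. We look for a member $m$ of the model which is good for all values of $u$ at once.

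For nonnegative vectors indexed by the cells, define

$$\begin{aligned}G_C(r;m,q)&:=\sum\max_{0\le u\le1}\big\{L_u(r,m)-C\,L_u(r,q)\big\}\\&=\sum\Big\{-\delta(C-1)r+(1-\delta)(m-Cq)+r^\delta\big(Cq^{1-\delta}-m^{1-\delta}\big)_+\Big\}.\end{aligned} \tag{5.2}$$

This function is continuous, and it is concave in $r$. Write $g(x,w)$ for the summand at $(r,m,q)=(x,1,w)$. The main step is to bound it by a function which is affine in $w^\beta$ and vanishes at $w=1$.

**Lemma 5.1** *Let $C$ satisfy (3.2). There is a function $\lambda$ on $(0,\infty)$, continuous except for at most one jump, such that*

$$g(x,w)\le\lambda(x)(1-w^\beta)\qquad\text{for all }x>0,\ w\ge0. \tag{5.3}$$

***Proof:*** Recall that $C\delta\ge1$. Put

$$\lambda_0(x):=1-\delta-\delta(C-1)x,\qquad\lambda_1(x):=\frac{C(1-\delta)}{\beta}(1-x^\delta).$$

Then $g=\max(g_0,g_1)$, where

$$g_0:=\lambda_0-C(1-\delta)w,\qquad g_1:=g_0+x^\delta(Cw^{1-\delta}-1).$$

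Call $x>1$ *moderate* if $(x^\delta-1)(1-\delta-\beta)\le\delta$. Define

$$\lambda:=\begin{cases}\lambda_1,&x\le1,\\\max(\lambda_0,\lambda_1),&x>1\text{ moderate},\\\lambda_0,&x>1\text{ not moderate}.\end{cases}$$

Since $\lambda_0(1)\le0=\lambda_1(1)$, the only possible jump is at the end of the moderate range.

*The case $x\le1$.* Here $\lambda\ge0$. Concavity of powers, together with $C\delta\ge1$, gives

$$1-w^\beta\ge\beta(1-w),\qquad(Cw^{1-\delta}-1)_+\le C\delta-1+C(1-\delta)w. \tag{5.4}$$

On substituting these bounds the terms in $w$ cancel, leaving

$$g-\lambda(1-w^\beta)\le-(C-1)\,d(x,1)\le0.$$

*The case $x>1$.* Here $\lambda_1<0$ and $\lambda_0\le\lambda<0$, so $g_0\le\lambda\le\lambda(1-w^\beta)$. It remains to show that $f(w):=g_1-\lambda(1-w^\beta)$ is nonpositive. We have

$$f(0)=\lambda_0-\lambda-x^\delta\le0,\qquad f(1)=-(C-1)\,d(x,1)\le0.$$

Moreover $f'(w)=C(1-\delta)w^{-\delta}\sigma(w)$, where

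$$\sigma(w):=x^\delta-w^\delta-\frac{\lambda}{\lambda_1}(x^\delta-1)\,w^{\beta+\delta-1}$$

is concave as a function of $\log w$. Let $\sigma_1$ be the same function with $\lambda$ replaced by $\lambda_1$. Then $\sigma_1(1)=0$, and $\sigma_1'(1)\le0$ exactly when $x$ is moderate. There are four possibilities.

1. $w\le1$ and $\lambda\ge\lambda_1$. Then $\sigma(1)\ge0$, so $\{\sigma\ge0\}$ is an interval containing 1. The maximum of $f$ on $[0,1]$ is therefore at an endpoint.

2. $w\le1$ and $\lambda<\lambda_1$. Then $x$ is not moderate, so $\sigma\le\sigma_1\le0$ on $(0,1]$. Hence $f(w)\le f(0)$.

3. $w\ge1$ and $\lambda\ne\lambda_0$. Then $\lambda=\lambda_1$ and $x$ is moderate, so $\sigma\le0$ on $[1,\infty)$. Hence $f(w)\le f(1)$.

4. $w\ge1$ and $\lambda=\lambda_0$. The inequality of arithmetic and geometric means gives
$$\begin{aligned}f(w)&=x^\delta(Cw^{1-\delta}-1)-\delta(C-1)xw^\beta-(1-\delta)(Cw-w^\beta)\\&\le x^\delta\Big(Cw^{1-\delta}-1-(C-1)^\delta w^\beta(Cw^{1-\beta}-1)^{1-\delta}\Big),\end{aligned}$$
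which is nonpositive by (3.2). □

**Theorem 5.2 (Robust Projection Theorem)** *Let $C$ satisfy (3.2). Let $r$ be a strictly positive vector on a finite set, and let $\mathcal Q$ be a compact $\beta$-convex model on that set. Then there is $m\in\mathcal Q$ such that*

$$G_C(r;m,q)\le0\qquad\text{for all }q\in\mathcal Q. \tag{5.5}$$

***Proof:*** Assume first that all members of $\mathcal Q$ are strictly positive. Let $m$ minimise, over $\mathcal Q$,

$$F(m):=\sum r\,\phi(m/r),\qquad\phi(y):=\int_1^y\lambda(1/s)\,ds. \tag{5.6}$$

Fix $q\in\mathcal Q$, and put $x=r/m$ and $w=q/m$. Along the path (2.2) from $m$ to $q$ the initial velocity is $m(w^\beta-1)/\beta$. The right derivative of $F$ is nonnegative, so

$$\sum m\,\lambda(x)(w^\beta-1)\ge0.$$

At a jump, $\lambda(x)$ stands for the appropriate one-sided limit, which also satisfies (5.3) by continuity of $g$. Consequently

$$G_C(r;m,q)=\sum m\,g(x,w)\le\sum m\,\lambda(x)(1-w^\beta)\le0.$$

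In general, apply this to the model $\{(q^\beta+\theta)^{1/\beta}:q\in\mathcal Q\}$ and take a convergent subsequence as $\theta\downarrow0$. □

**Example 5.1** In the region (1.3) the projection has a simple form. Take $C=1/\delta$, so that $\lambda_0=(1-\delta)(1-x)$. From (5.4) and $x^\delta\le1+\delta(x-1)$ we get

$$g(x,w)\le\lambda_0(x)(1-w)\qquad\text{for all }x,w. \tag{5.7}$$

For $x>1$ and $w\le1$ this is at most $\lambda_0(1-w^\beta)$. For $x>1$ and $w\ge1$ the same bound follows from item 4 above and $g_0\le\lambda_0<0$. We may therefore use $\lambda=\lambda_0$ for all $x>1$. Then (5.6) is proportional to

$$D_1(r,m)\big|_{\{m<r\}}+\frac1\beta\,D_\delta(r,m)\big|_{\{m\ge r\}}, \tag{5.8}$$

where $D_1(r,m)=\sum\big(m-r+r\log(r/m)\big)$ and each sum is restricted to the indicated cells. For $\beta=1$, (5.7) shows that $D_1$ can be used on all cells, whatever the value of $\delta$.

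# 6 Learning Rules for Convex Models

The partition needed to describe a model may have far more cells than there are data, so the vector of cell masses cannot be estimated accurately. It will be enough to come close to each of a list of convex sets containing it.

The following lemma combines known ideas. The nearest-point inequality (6.2) underlies the tests of Le Cam and Birgé between convex sets; see [Bir13]. Sequential mixing of convex hypotheses appears in [AK25]. Averaging sequential predictions is a standard device [YB99].

**Lemma 6.1** *Let $\mathcal K_k$ be finitely many nonempty closed convex sets of distributions on a finite set, with weights $\pi_k>0$ satisfying $\sum\pi_k\le1$. There is a strictly positive distribution $\bar r=\bar r(z^n)$ with the following property. If the true distribution lies in $\mathcal K_k$ and $\xi>0$, then with probability at least $1-e^{-\xi}$,*

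$$\min_{r\in\mathcal K_k}H^2(\bar r,r)\le\frac{4\log(1/\pi_k)+4\xi+5}{n}. \tag{6.1}$$

***Proof:*** Smooth each distribution by mixing it with the uniform one, giving the latter weight $1/(2n)$. This moves it by at most $1/n$ in $H^2$. Denote the smoothed sets by $\mathcal K_k'$ and the smoothed true distribution by $p'$.

Start with $v_k=\pi_k$. Before seeing $z_s$, choose $r_k\in\mathcal K_k'$ jointly to maximise $\|\sum_kv_k\sqrt{r_k}\|_2$. Let $r$ be the distribution with $\sqrt r\propto\sum_kv_k\sqrt{r_k}$; this is a normalised ideal estimate for the Hellinger distance. After seeing $z_s$, multiply $v_k$ by $\sqrt{r_k(z_s)/r(z_s)}$.

The new sum of the weights is $\|\sum_kv_k\sqrt{r_k}\|_2$, which does not exceed the old sum. Marking the step by a superscript, we obtain

$$\prod_{s=1}^n\sqrt{r_k^s(z_s)/r^s(z_s)}\le1/\pi_k.$$

At each step $r_k$ maximises $\rho_k:=\sum\sqrt{r\,r_k}$ over $\mathcal K'_k$ with $r$ fixed, since otherwise the norm could be increased. Differentiating towards $p'\in\mathcal K_k'$ gives

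$$\sum p'\sqrt{r/r_k}\le\rho_k. \tag{6.2}$$

Under $p'$, the product $\prod_s\sqrt{r^s(z_s)/r_k^s(z_s)}\big/\rho_k^s$ therefore has mean at most 1. It exceeds $2e^\xi$ with probability at most $e^{-\xi}/2$. Under the true distribution, probabilities are larger by a factor of at most $(1-1/(2n))^{-n}\le2$. So with probability at least $1-e^{-\xi}$,

$$\frac12\sum_sH^2(r^s,r_k^s)=\sum_s(1-\rho_k^s)\le-\sum_s\log\rho_k^s\le\log(2/\pi_k)+\xi.$$

Let $\bar r$ be the average of the $r^s$. By joint convexity, its squared distance from $\mathcal K_k'$ is at most $2(\log(2/\pi_k)+\xi)/n$. The triangle inequality now gives (6.1). □

**Theorem 6.2 (Upper bound)** *For every $\epsilon>0$ there is $K=K(\delta,\beta,\epsilon)$ with the following property. Let $\mathcal Q$ be totally bounded and $\beta$-convex, and let $\eta>0$, $n\ge1$. There is a deterministic rule $\tau:Z^n\to\mathcal Q$ such that for every $p\in\mathcal P$ and $\xi>0$, with probability at least $1-e^{-\xi}$,*

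$$D_\delta(p,\tau(z^n))\le(C_*+\epsilon)\,D_\delta(p,\mathcal Q)+K\Big(\eta^2+\frac{\log N(\eta)+\xi+1}{n}\Big). \tag{6.3}$$

***Proof:*** Write $C=C_*$ and $N=N(\eta)$. It is enough to obtain the factor $(1+\epsilon)^4C$ for $\epsilon\le1$. Let $K_0$ be the constant of Lemma A.1.

*Reduction to cells.* Let $q_1,\dots,q_N\in\mathcal Q$ be an $\eta$-net. Put $\nu=\sum q_j$, and write $q_j=f_j\nu$ with $0\le f_j\le1$. Round the functions $f_j$ to a finite grid, obtaining $f_j'$, and put $q_j'=f_j'\nu$. For a probability vector $\alpha$ define

$$m_\alpha:=\nu\Big(\sum\alpha_jf_j^\beta\Big)^{1/\beta}\in\mathcal Q,\qquad m_\alpha':=\nu\Big(\sum\alpha_jf_j'^{\,\beta}\Big)^{1/\beta}.$$

By uniform continuity, a fine enough grid gives $H(m_\alpha,m'_\alpha)\le\eta$ for all $\alpha$.

The cells are the level sets $U$ of $(f_1',\dots,f_N')$. We identify each $m'_\alpha$ with its vector of cell masses. This preserves $H$, and the vectors form a compact $\beta$-convex model. By Hölder's inequality there are $u_U\in[0,1]$ with $\int_Up^\delta\nu^{1-\delta}=u_U\,p(U)^\delta\nu(U)^{1-\delta}$. Hence

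$$d(p,q_j')=\sum_UL_{u_U}\big(p(U),q_j'(U)\big)\qquad\text{for all }j. \tag{6.4}$$

*The rule.* Put $C'=(1+\epsilon)^2C$. For integers $l\ge1$ let

$$b_l:=\frac{16\log N+8l+5}{n},\qquad T_l:=K_0\big((2+2C)b_l+9\eta^2\big).$$

Let $\mathcal K_{ijl}$ be the set of distributions $r$ on the cells with $G_{C'}(r;q_i',q_j')\ge T_l$. These sets are closed and convex, and only finitely many are nonempty. Apply Lemma 6.1 to the nonempty ones, with weights $e^{-l}/N^2$, to obtain $\bar r$. If there are none, let $\bar r$ be uniform.

Theorem 5.2 gives $\alpha$ with $G_C(\bar r;m'_\alpha,q_j')\le0$ for all $j$. Choose $i$ with $H(m_\alpha,q_i)\le\eta$, and return $q_i$. Note that $H(m'_\alpha,q_i')\le3\eta$.

*The error.* Take $l=\lceil\xi\rceil$. Use Lemma 6.1 with $l+2\log N$ in place of $\xi$, and a union bound over the $N^2$ pairs. With probability at least $1-e^{-l}$, every set at level $l$ which contains the true cell masses also contains some $r$ with $H^2(r,\bar r)\le b_l$.

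For any $r$ with $H^2(r,\bar r)\le b_l$, Lemma A.1 gives on each cell, for every $u$,

$$\begin{aligned}L_u(r,q_i')&\le(1+\epsilon)L_u(\bar r,m'_\alpha)+K_0\big((\sqrt r-\sqrt{\bar r})^2+(\sqrt{q_i'}-\sqrt{m'_\alpha})^2\big),\\L_u(\bar r,q_j')&\le(1+\epsilon)L_u(r,q_j')+K_0(\sqrt r-\sqrt{\bar r})^2.\end{aligned}$$

Add $(1+\epsilon)C$ times the second inequality to the first, rearrange, maximise over $u$, and sum over the cells. The result is

$$G_{C'}(r;q_i',q_j')\le(1+\epsilon)G_C(\bar r;m'_\alpha,q_j')+K_0\big((1+2C)b_l+9\eta^2\big)<T_l.$$

Thus, on the event above and for the chosen $i$, no $\mathcal K_{ijl}$ contains the true cell masses. By (6.4),

$$d(p,q_i')\le C'd(p,q_j')+T_l\qquad\text{for all }j.$$

Given $q\in\mathcal Q$, choose $j$ with $H(q,q_j')\le2\eta$. Lemma A.1 with $u=1$ gives

$$d(p,q_i)\le(1+\epsilon)d(p,q_i')+K_0\eta^2,\qquad d(p,q_j')\le(1+\epsilon)d(p,q)+4K_0\eta^2.$$

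Combining the last three inequalities and taking the infimum over $q$ proves (6.3). □

**Corollary 6.3** *Let $\mathcal Q$ be totally bounded and $\beta$-convex. For any prior, a rule $\tau_\delta$ which is $\delta$-optimal within $\mathcal Q$ in the sense of [ZR95] satisfies, for every $\eta>0$,*

$$\langle D_\delta(p,\tau_\delta(z^n))\rangle\le(C_*+\epsilon)\langle D_\delta(p,\mathcal Q)\rangle+K\Big(\eta^2+\frac{\log N(\eta)+2}{n}\Big).$$

*If $\beta\ge1-\delta$ or $\delta\le\beta(2-\beta)$, no factor below $C_*$ holds for all such models with a remainder tending to zero uniformly in the prior.*

***Proof:*** By definition, $\tau_\delta$ has no larger average error than the rule of Theorem 6.2. The second statement holds because the lower bounds of §4 are averages over priors. □

# 7 Models of Probability Distributions

One might suspect that the threshold comes from admitting measures whose mass is not 1. In fact it persists after normalisation, to first order in the error of the model.

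Call $\mathcal Q\subseteq\mathcal P$ *$\beta$-convex in $\mathcal P$* if it contains the normalised $\beta$-mixtures of its members. Modify Definition 3.1 in two ways. Use totally bounded models of this kind, and subtract a further term $K\,D_\delta(p,\mathcal Q)^2$ in (3.1), where $K$ may depend on $\delta,\beta,C$ but not on the model.

**Theorem 7.1** *Parts 1–3 of Theorem 3.2 hold for the modified factor.*

***Proof:*** The set $\{cq:q\in\mathcal Q,\ 0\le c\le1\}$ is totally bounded. It is also $\beta$-convex, since a $\beta$-mixture never exceeds the ordinary mixture. Apply Theorem 6.2 to it, write the answer as $cq$ with $q\in\mathcal Q$, and return $q$.

Put $e=d(p,q)\in[0,1]$. Minimisation over $c$ gives

$$d(p,cq)\ge\delta\big(1-(1-e)^{1/\delta}\big).$$

The right side is at least $\delta e$, and equals $e+O(e^2)$. Therefore $e\le d(p,cq)+K_1d(p,cq)^2$, with $K_1$ depending only on $\delta$. Now substitute (6.3). Its remainder may be assumed to be at most 1, since $e\le1$. This gives the upper bound with the additional quadratic term.

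For the lower bounds, Lemma 3.1 and the argument starting at (4.2) supply a model $\mathcal Q_{t,b}$ with $R/B>C$ in each required case: $1<C<1/\delta$; $C=1/\delta$ with $\delta>\beta(2-\beta)$; and $1<C<C_*$ with $\beta\ge1-\delta$.

Add a point to the circle, and let $o$ be the unit mass at that point. For small $\omega>0$, replace each $p$ by $(1-\omega)o+\omega p$ and each $q$ by $(1-\omega)o+\omega q$. All divergences are multiplied by $\omega$. The model remains $\beta$-convex, and its normalisation is $\beta$-convex in $\mathcal P$.

Normalisation multiplies each new $q$ by some $c=1+O(\omega)$. In that range,

$$\frac{\partial}{\partial c}d(p,cq)=(1-\delta)\Big(\int q-c^{-\delta}\int p^\delta q^{1-\delta}\Big)=O(\omega),$$

uniformly in $p$ and $q$. So normalisation changes divergences by $O(\omega^2)$.

Observations at the new point carry no information about $J$. The proof of Lemma 4.1 therefore gives its parts 1 and 2 with $\omega B+O(\omega^2)$ and $\omega R-O(\omega^2)$ in place of $B$ and $R$. For small $\omega$, the gap $\omega(R-CB)$ exceeds all the quadratic terms. □

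# 8 Summary and Conclusions

We have measured how closely a learning rule can approach the best member of a convex model, uniformly over the environment. For $0<\delta<1$ and $0<\beta\le1$, in the worst case over totally bounded $\beta$-convex models, the results are as follows.

- Rules which may leave the model have optimal factor $1/\delta$.
- Rules within the model have the same optimal factor exactly when $\delta\le\beta(2-\beta)$.
- For $\beta\ge1-\delta$ the optimal factor is the least solution of (3.2).
- For the $(1-\delta)$-convex models of [ZR95], the threshold is $\delta=(\sqrt5-1)/2$, and the factor tends to 2 as $\delta\to1$.
- For models of probability distributions, the results on rules within the model hold up to a term quadratic in the error of the model.

Three matters are left open. When $\beta<1-\delta$ and $\delta>\beta(2-\beta)$, we have only shown that $1/\delta<\Gamma\le C_*$. We have not determined how the remainder in (6.3) must grow as $\epsilon\to0$. Finally, the rule of §6 searches a net of the model, and we make no claim about its computational cost.

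# A Continuity of the Divergence

**Lemma A.1** *For every $\epsilon>0$ there is $K_0=K_0(\delta,\epsilon)>0$ such that, for all $x,y,x',y'\ge0$ and $u\in[0,1]$,*

$$L_u(x',y')\le(1+\epsilon)L_u(x,y)+K_0\big((\sqrt x-\sqrt{x'})^2+(\sqrt y-\sqrt{y'})^2\big). \tag{A.1}$$

***Proof:*** Since $L_u=uL_1+(1-u)L_0$, it suffices to treat $u=0$ and $u=1$. For $u=0$, apply $x'\le(1+\epsilon)x+(1+1/\epsilon)(\sqrt x-\sqrt{x'})^2$ in each variable.

For $u=1$, put $P=(\sqrt x,\sqrt y)$, $P'=(\sqrt{x'},\sqrt{y'})$ and $\Delta=|P-P'|$. We may assume $\Delta>0$. Put $h=|\sqrt x-\sqrt y|$ and $h'=|\sqrt{x'}-\sqrt{y'}|$, so that $h\le|P|$ and $h'\le h+\sqrt2\Delta$.

The ratio $d(x,y)/h^2$ depends only on the direction of $P$. It extends to a positive continuous function on the closed quarter circle, with value $2\delta(1-\delta)$ on the diagonal. Hence there is $\theta>0$ such that, if $\Delta\le\theta h$, both this ratio and $h^2$ grow by a factor of at most $\sqrt{1+\epsilon}$ in passing from $P$ to $P'$. This gives (A.1) in that case.

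If $\Delta>\theta h$, then $h'\le(1/\theta+\sqrt2)\Delta$. As the ratio is bounded, $d(x',y')\le K_0\Delta^2$. □
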